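# The Cost of Measuring Similarity for Policy Reuse: Sublinear Bounds at Short Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes an agent needs to measure the suboptimality of a source policy in a new Markov decision process (MDP). The MDP is tabular and layered, with $S$ states, horizon $H$ and returns in $[0,1]$. There is no simulator, and the number of actions and the accuracy $\epsilon\le 1/30$ are fixed. Learning a near-optimal policy takes $\Omega(S)$ episodes. We show that measuring is cheaper when the horizon is short.

1. For every fixed $H\ge2$, $\Theta(S/\ln S)$ episodes are necessary and sufficient.
2. If the transitions are known, then for fixed $H$ the cost lies between $\Omega(S^{1-\gamma_1})$ and $O(S^{1-\gamma_2})$. As $H$ grows, $\gamma_1=e^{-\Omega(H/\ln H)}$ and $\gamma_2=e^{-O(H\ln H)}$.
3. In both settings the cost stops being sublinear at horizon $(\ln\ln S)^{1\pm o(1)}$.

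The algorithm imitates a simulator by joining different episodes with signed weights. The lower bounds embed an interactive proof in an MDP. As a consequence, at fixed horizon an agent can reuse a good source policy after $o(S)$ episodes while remaining correct on tasks where every source policy is bad.

## 1 Introduction

An agent that meets a sequence of reinforcement learning tasks accumulates a library of policies. When a new task arrives, it must decide whether one of these *source policies* is good enough or whether it has to learn a new one. Running a source policy reveals how much reward it earns, but not how much it forgoes. For that, the agent needs the optimal value of a task it has not solved.

Mahmud et al. (2013) make this forgone reward the basis of a distance $d_V$ between MDPs, and use it to cluster previous tasks. Their work is motivated by the concern that measuring similarity may cost more than transfer saves. They compute $d_V$ only between tasks that have already been solved. This leaves a basic question: can similarity to a *new* task be measured for less than the cost of solving it?

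There is reason to expect a negative answer. To rule out a better policy, the agent must seemingly compare actions in most of the states that matter. With $o(S)$ episodes of bounded length, it never sees most of the $S$ states, and it cannot return to a state at will.

Nevertheless, the answer is positive for every fixed horizon. The table gives our bounds for a fixed number $A\ge2$ of actions, fixed accuracy $\epsilon\le1/30$ and $H\ge2$. It omits absolute constants, and $d=d(H)$ is of order $H/\ln H$ for large $H$.

| Setting | Episodes necessary | Episodes sufficient |
|---|---|---|
| Unknown transitions | $S\min\{1,\,2^{d/2}/\ln S\}$ | $H^{O(H)}\,S/\ln S$ |
| Known transitions | $S^{1-2^{-d}}$ | $H^{O(H)}\,S^{1-H^{-O(H)}}$ |

Our algorithm starts from the fact that a simulator could estimate the optimal value with a lookahead tree whose size does not depend on $S$. We assemble such trees from ordinary episodes that happen to pass through common states. Most attempts fail, and those that succeed are biased towards frequently visited states. Signed weights remove nearly all of this bias without estimating any visit probability.

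The savings shrink rapidly with the horizon, and the lower bounds show that they must. We hide one bit in the leaves of a tree by repeated secret sharing, so that sparse observations reveal almost nothing about it. We then build an MDP in which the agent acts as a prover and the transitions act as a verifier. Its optimal value reveals the bit.

The results are asymptotic in $S$. The constants are large, and we make no claim that the algorithm is practical.

### 1.1 Related Work

Policy reuse was introduced by Fernández and Veloso (2006). Mahmud et al. (2013) and Azar et al. (2013) bound regret against the best source policy, which does not say whether that policy is near-optimal. Brunskill and Li (2013, 2015) recognize recurring tasks from a finite collection, and discover new ones by exploring them fully. Visús et al. (2021) survey similarity measures for MDPs. We assume nothing about how the new task relates to earlier ones.

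The closest work in aim is that of Kong et al. (2020), continued by Lee et al. (2023). They estimate the optimal value of a linear contextual bandit with a number of samples sublinear in the dimension, under assumptions on the contexts. The closest work in method concerns properties of discrete distributions. The rate $S/\ln S$ is known for support size (Valiant and Valiant, 2011; Wu and Yang, 2019) and for $L_1$ distance (see Jiao et al., 2018). Our case $H=2$ is close to those problems. Our signed weights adapt the estimators of Good and Toulmin (1956) and Wu and Yang (2019), and Lemma 6 follows the moment-matching method of the latter. For larger $H$, the optimal value is a nested function of many states, so estimators that sum over symbols do not apply. We know of no earlier sublinear bound for general tabular MDPs with episodic access.

The lookahead tree is the sparse sampling method of Kearns et al. (2002), which needs a simulator. Converting a few queries into sublinearly many random samples has precedents in property testing (Fischer et al., 2015).

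Our lower bounds use secret sharing (Shamir, 1979), including sharing by random linear codes (Chen et al., 2007). Recursive sharing is a known defence against random leakage (Ananth et al., 2018). The verification game follows the sum-check protocol (Lund et al., 1992), viewed as a game against nature (Papadimitriou, 1985).

### 1.2 Paper Organization

Section 2 fixes notation. Section 3 defines the estimation problem and gives our algorithm. Section 4 gives the lower bounds, and Section 5 applies both to continual transfer. Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

An MDP of horizon $H$ has $H$ disjoint layers of states, with at most $S\ge2$ states in total, and $A\ge2$ actions. The first layer consists of the initial state $s^\circ$. An action produces a random nonnegative reward and a random state in the next layer. The episode ends after $H$ actions. Under every policy, the total reward is at most $1$ almost surely. The learner knows the states, layers and actions. It interacts only through whole episodes starting at $s^\circ$, in which it may act adaptively.

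A policy maps states to actions. We write $V^\rho$ for the expected return of $\rho$, and $V^*$ for the optimal return. The *gap* of $\rho$ is
$$\Delta(\rho)\triangleq V^*-V^\rho ,$$
and $\rho$ is $\epsilon$-optimal if $\Delta(\rho)\le\epsilon$.

We write $\mathrm{Poi}(\lambda)$ for the Poisson distribution, TV for total variation distance, and $T_L$ for the Chebyshev polynomial defined by $T_L(\cos\theta)=\cos L\theta$.

**The transfer setting.** We are given source policies $\rho_1,\dots,\rho_N$ and a new MDP. The distance $d_V$ of Mahmud et al. is the larger of two gaps: that of the old optimal policy in the new task, and that of the new optimal policy in the old task. The first determines whether reuse succeeds, and it is the one we estimate. The second cannot be estimated with any uniform guarantee, since an arbitrarily small change in rewards can switch the new optimal policy.

## 3 The Gap Estimation Problem

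### 3.1 Defining the Problem

**Definition 1.** Fix $A$ and $\epsilon\in(0,1)$. Let $n(S,H)$ be the least number of episodes with which some algorithm estimates $\Delta(\rho)$ to within $\epsilon$, with probability at least $9/10$. The guarantee must hold for every given policy $\rho$ and every MDP with at most $S$ states and horizon at most $H$. Let $n_P(S,H)\le n(S,H)$ be the same quantity when the algorithm is also given the transition probabilities.

The second setting covers tasks that differ only in their rewards.

*Learning* costs $\Omega(S)$ episodes in both settings, already for $H=2$ and $\epsilon\le1/30$. To see this, let $s^\circ$ lead to a uniformly random state, and let each such state reward one of two actions, chosen at random. After $S/2$ episodes, about half the states or more remain unseen. Any returned policy is wrong in about half of those.

### 3.2 Signed-Sampling for Gap Estimation

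The main task is to estimate $V^*$. Put
$$k\triangleq\lceil AH^2/\epsilon^2\rceil,\qquad K\triangleq(2AH/\epsilon)^{2H}.$$
The *lookahead tree* has depth $H$, and each internal node has $k$ outgoing edges labelled by each action. It has at most $2(Ak)^H\le K$ edges.

A simulator could fill in the tree as follows. The root receives $s^\circ$. An edge $e$ leaving a node with state $s_e$ receives an independent draw of the reward $r_e$ and next state for its action, and passes that state to its child. We call this *ideal sampling*. Set $U=0$ at depth $H$, and elsewhere
$$U(\text{node})=\max_a\frac1k\sum_{\text{outgoing }e\text{ labelled }a}\big(r_e+U(\text{child of }e)\big).\tag{1}$$

The sequence of actions leading to an edge is fixed. Let $\nu_e$ be the law of $s_e$ under ideal sampling. An ordinary episode that plays the same sequence has the same state distribution $\nu_e$ at that layer. In a batch of $\mathrm{Poi}(n)$ such episodes, state $s$ therefore occurs $\mathrm{Poi}(n\nu_e(s))$ times. This count is often zero, and we compensate by weighting the occasions on which it is positive.

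**Definition 2.** A *weight rule* with parameters $(L,W,G)$ assigns a function $g_{e,s}:\{0,1,\dots\}\to[-W,W]$ to each edge $e$ and state $s$ with $\lambda=n\nu_e(s)>0$. The function vanishes at $0$, is constant on $\{L,L+1,\dots\}$, and satisfies
$$0\le 1-\mathbb E\,g_{e,s}(X)\le\min\Big\{1,\frac1{G\lambda}\Big\}\qquad\text{for }X\sim\mathrm{Poi}(\lambda).$$

The parameter $G$ will be the factor by which we save episodes.

> **Algorithm 1: Signed-Sampling**$(n,g)$
>
> 1. For each edge $e$, collect a separate batch of $\mathrm{Poi}(n)$ episodes. Each plays the actions leading to $e$, then the action of $e$, then arbitrary actions. Let $X_e(s)$ count the episodes of this batch that are in state $s$ when they take the action of $e$.
> 2. For $i=1,\dots,n$, perform a *run*:
>    - Place $s^\circ$ at the root and process the edges in a fixed order, parents first.
>    - At edge $e$, if $X_e(s_e)=0$, end the run with $Y_i=0$. Otherwise pick one of these $X_e(s_e)$ episodes uniformly, and copy its reward and next state.
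>    - If the tree is completed, compute (1) and set $Y_i=U(\text{root})\prod_e g_{e,s_e}(X_e(s_e))$.
> 3. Return $\hat V=\frac1n\sum_iY_i$.

### 3.3 Analysis of Signed-Sampling

We first need weight rules. With known transitions, truncated importance weights suffice. With unknown transitions, one function must work for every $\lambda$, and we allow it to take negative values.

**Lemma 3.**

(a) If the transitions are known, a rule with parameters $(1,W,W)$ can be computed for every $W\ge1$.

(b) For every odd $L\ge1$, there is a single function $g$, independent of the MDP and of $n$, that gives a rule with parameters $(L,\,6^{L-1},\,L/4)$.

All runs reuse the same batches. The next lemma shows that they are still nearly uncorrelated, whatever the MDP.

**Lemma 4.** Under any weight rule with parameters $(L,W,G)$ and $W\ge1$,
$$|\mathbb E\hat V-V^*|\le\frac\epsilon2+\frac{KS}{Gn},\qquad \mathrm{Var}\,\hat V\le\frac{29KL\,W^{2K}}{n}.$$

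Taking $W$ to be a small power of $S$ gives our upper bounds.

**Theorem 5.** Let $\epsilon,\delta\in(0,1)$ and $K=(2AH/\epsilon)^{2H}$. In any MDP of Section 2, the gaps of $N$ given policies can all be estimated to within $\epsilon$, with probability at least $1-\delta$, from
$$O\Big(K^4\,\frac{S}{\ln S}\,\ln\frac2\delta+K\ln\frac{2N}\delta\Big)$$
episodes. If the transitions are known, then
$$O\Big(K^3\,S^{1-1/(4K)}\ln\frac2\delta+K\ln\frac{2N}\delta\Big)$$
episodes suffice. The implied constants are absolute.

The size of the library enters only through its logarithm. The theorem also applies to discounted MDPs with bounded rewards and restarts at $s^\circ$. For a fixed discount factor and accuracy, we truncate at a constant horizon, make one copy of the states per step, and rescale the rewards.

## 4 Hardness of Gap Estimation

Our instances use two actions, with any further actions being duplicates. At $s^\circ$, action $0$ pays $0.9$ and leads to a chain of states with no reward. The source policy takes this action. Action $1$ pays nothing immediately and enters a *game*, whose optimal value we call $V_{\rm game}$.

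Two priors over such instances form an *$n$-hard pair* if:

- $V_{\rm game}\le0.82$ with probability at least $0.95$ under the first prior;
- $V_{\rm game}\ge0.98$ with probability at least $0.95$ under the second;
- for every learner using $n$ episodes, the two laws of its observations are within $0.02$ in TV.

The gap is $0$ in the first case and at least $0.08$ in the second. For $\epsilon\le1/30$, an estimator would therefore identify the prior with error probability at most $0.15$. Hence an $n$-hard pair implies $n(S,H)>n$. If all its instances have the same transitions, it implies $n_P(S,H)>n$.

### 4.1 Hiding a Bit in a Gadget

A *box* has $m$ states called contexts. A visit draws a context from a fixed distribution, and the agent earns $1$ if its action matches the context's winning bit. A *steady* context has a fixed winning bit. A *noisy* context draws a fresh uniform bit at each visit. The value of the box is thus $(1+\Pr[\text{steady}])/2$. A *draw* from the box consists of a context and its current winning bit.

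**Lemma 6.** For integers $L,m\ge1$, put $b=1+1600L^2$ and $\tau=L/(20b)$. There are two priors over boxes with $m$ contexts, called high and low, such that
$$\mathbb E_{\rm high}[1-\text{value}]\le\tfrac1{2000},\qquad \mathbb E_{\rm low}[\text{value}-\tfrac12]\le\tfrac1{2000}.$$
For $t\le\tau m/2$, the laws of $t$ draws under these priors are within $me^{-L}+2e^{-\tau m/8}$ in TV.

A single box will give the lower bound $S/\ln S$. To go further, we combine many small components.

A *gadget of size $m$* is a random layered MDP with at most $4m$ states, whose law depends on a bit $\sigma$. It has two entry states, one for each *claim* $y\in\{0,1\}$. Let $v_y\in[0,1]$ be the optimal value from entry $y$. We require its *defect*
$$(1-v_\sigma)+(v_{1-\sigma}-\tfrac12)_+$$
to have mean at most $1/1000$ for each $\sigma$. So a true claim is worth about $1$, and a false claim at most about $1/2$.

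The gadget has *leakage* $p(\cdot)$ if, for every $t$, its responses to at most $t$ adaptive visits can be simulated exactly from a *tape* drawn in advance. The simulator may not otherwise use $\sigma$, and the laws of the tape for $\sigma=0$ and $\sigma=1$ must be within $p(t)\le1$ in TV.

**Lemma 7.** Let $X\sim\mathrm{Poi}(\mu)$.

(a) For $m\ge2$ a power of two, there is a gadget of size $m$ and depth $\log_2m$, with fixed transitions, such that $\mathbb E\,p(X)\le\mu/m$ for every $\mu$.

(b) For $L,b,\tau$ as in Lemma 6 and $m\ge160b$, there is a gadget of size $m$ and depth $2$ such that $\mathbb E\,p(X)\le7me^{-L}$ at $\mu=\tau m/12$.

### 4.2 Amplifying with a Verification Game

Fix an integer $d\ge1$. Let $q$ be the least power of two exceeding $20d$, and put $\kappa=\log_2q$.

A *sharing scheme* maps a secret $\sigma\in\mathbb F_q$ and a binary index $i$ to a word $C(\sigma,i)$. It is *$j$-private* if, for a uniform index, the joint law of any $j$ coordinates does not depend on $\sigma$. We use two schemes.

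The *line scheme* has $\kappa$-bit indices $i\in\mathbb F_q$ and words $(\sigma+ix)_{x\in\mathbb F_q\setminus\{0\}}$. It is $1$-private, and words with different secrets agree in at most one coordinate.

**Lemma 8.** There is a $\kappa$-private *binary scheme* with $16\kappa$-bit indices and words in $\{0,1\}^w$, $w=3200\kappa$, in which words with different secrets differ in at least $0.45w$ coordinates.

A *share tree* has $d$ levels of nodes that use the line scheme, followed by one level that uses the binary scheme. A node with label $\sigma$ draws an independent uniform index $i$ and labels its children with the coordinates of $C(\sigma,i)$. Each leaf receives a bit and holds an independent gadget for that bit.

The game uses many independent share trees. Every root has label $0$ under the first prior and label $1$ under the second. It is played as follows.

1. The agent enters at a uniformly random root, holding the claim $y=1$.
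2. At a node, holding claim $y$, it spells out an index $i$ with binary actions. The state records the node, the claim and the bits spelled so far.
3. Its last bit sends it to a uniformly random child $x$, with the new claim $C(y,i)_x$.
4. At a leaf, it enters the gadget through the entry for its claim.

All rewards in the game come from the gadgets. The transitions outside the gadgets do not depend on the labels. An agent who knows the indices can keep a true claim true, whereas a false claim is likely to remain false through all the line levels. Meanwhile, each line level roughly squares the probability that a learner finds out anything about a label.

**Lemma 9.** Let $S$ exceed an absolute constant, and let $1\le d\le\lceil\log_2\ln S\rceil$. Suppose a gadget has size $m\in[q^{17},\sqrt S]$ and depth at most $17\kappa$, and that
$$\mathbb E\,p(X)\le S^{-2^{-d}}/35000\qquad\text{for }X\sim\mathrm{Poi}(\mu).$$
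Then the game gives an $n$-hard pair for every $n\le\mu S/(1000m)$. Its instances have at most $S$ states and horizon at most $1+(d+33)\log_2(40d)$.

### 4.3 The Lower Bounds

Let $d(H)$ be the largest $d\ge1$ with $1+(d+33)\log_2(40d)\le H$, or $0$ if there is none. For large $H$, it is of order $H/\ln H$.

**Theorem 10.** There are absolute constants $c,S_0>0$ such that for $A\ge2$, $\epsilon\le1/30$, $H\ge2$, $S\ge S_0$ and $d=d(H)$,
$$n_P(S,H)\ge c\,S^{1-2^{-d}},\qquad n(S,H)\ge c\,S\min\Big\{1,\frac{2^{d/2}}{\ln S}\Big\}.$$

Together with Theorem 5, this gives the sharp rate at fixed horizon and locates the end of the sublinear regime.

**Corollary 11.** Fix $A\ge2$ and $\epsilon\le1/30$. There are constants $c',C'>0$ such that, as $S\to\infty$:

1. For every fixed $H\ge2$, $n(S,H)=\Theta(S/\ln S)$.
2. If $H\le c'\ln\ln S/\ln\ln\ln S$, then $n(S,H)=O(S/\sqrt{\ln S})$.
3. If $H\ge C'\ln\ln S\cdot\ln\ln\ln S$, then $n_P(S,H)=\Omega(S)$.

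*Proof.* The first statement is immediate from the two theorems. In the second, $K^4\le\sqrt{\ln S}$. In the third, $2^{d(H)}\ge\ln S$. ∎

## 5 The Continual Transfer Algorithm

Let $\mathcal B$ be any learner that returns an $\epsilon$-optimal policy with probability at least $1-\delta$. We precede it with a check of the library.

> **Algorithm 2: Checked-Transfer.** For each new task:
>
> 1. Use Theorem 5 to estimate the gaps of all library policies to within $\epsilon/4$.
> 2. If some estimate is at most $3\epsilon/4$, return that policy.
> 3. Otherwise run $\mathcal B$, return its policy, and add that policy to the library.

**Theorem 12.** Let $n_0$ be the bound of Theorem 5 at accuracy $\epsilon/4$ for the current library.

(a) On every task, Checked-Transfer returns an $\epsilon$-optimal policy with probability at least $1-2\delta$. It uses at most $n_0$ episodes in addition to those of $\mathcal B$. If a library policy is $\epsilon/2$-optimal, it stops within $n_0$ episodes with probability at least $1-\delta$.

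(b) Assume the conditions of Theorem 10. Suppose an algorithm, given a source policy, returns an $\epsilon$-optimal policy with probability at least $0.9$ on every task. Suppose it also stops within $n$ episodes with probability at least $0.9$ whenever the source policy is exactly optimal. Then $n$ obeys the lower bound of Theorem 10 for the corresponding setting.

For fixed $A,H,\epsilon,\delta$ and $\ln N=O(S/\ln S)$, we have $n_0=O(S/\ln S)$. Successful transfer then costs a vanishing fraction of the worst-case cost of learning, and failed transfer adds only that much. By part (b), with unknown transitions no algorithm that is correct on all tasks can improve this rate.

## 6 Conclusion

At any fixed horizon, an agent can measure how much a source policy loses in a new MDP with asymptotically fewer episodes than it needs to learn a good policy. The saving is a logarithmic factor in general and a polynomial factor when only the rewards are unknown. Sublinear estimation ends near horizon $\ln\ln S$.

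Our bounds on this critical horizon differ by a factor $(\ln\ln\ln S)^2$, and we have not determined the dependence on $A$ and $\epsilon$. It also remains to identify structural conditions under which the savings persist at long horizons.

## Appendix A. Proofs

**Proof of Lemma 3.** (a) Compute $\lambda=n\nu_e(s)$ and set
$$g(j)=\mathbf 1\{j\ge1\}\min\{W,(1-e^{-\lambda})^{-1}\}.$$
Its mean is $\min\{1,W(1-e^{-\lambda})\}\ge1-e^{-W\lambda}$. Finally, $e^{-W\lambda}\le\min\{1,1/(W\lambda)\}$.

(b) Define
$$F(x)=\frac{1-T_L(1-2x)}{2L^2x}=\sum_{j<L}F_jx^j,\qquad g(j)=1-\frac{j!\,F_j}{(4L)^j},$$
with $F_j=0$ for $j\ge L$. Since $T_L'(1)=L^2$, we have $F_0=1$ and $g(0)=0$. Also $g(j)=1$ for $j\ge L$, and
$$1-\mathbb E\,g(X)=e^{-\lambda}F(x),\qquad x=\lambda/(4L).$$

If $x\le1$, write $x=\sin^2\theta$. Then $F(x)=\sin^2(L\theta)/(L^2\sin^2\theta)$, which lies in $[0,\min\{1,4/(L\lambda)\}]$.

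If $x>1$, then because $L$ is odd,
$$0\le F(x)=\frac{1+T_L(2x-1)}{2L^2x}\le\frac{(4x)^L}{L^2x}=\frac4{L\lambda}\Big(\frac\lambda L\Big)^L\le\frac{4e^\lambda}{L\lambda}.$$
Here $4/(L\lambda)\le1$, so the condition on the mean holds in both cases.

The roots of $T_L(1-2x)$ are positive, so its coefficients alternate in sign and their absolute values sum to $T_L(3)\le6^L$. For $1\le j<L$, it follows that
$$|g(j)|\le1+|F_j|\le\sum_i|F_i|=\frac{T_L(3)-1}{2L^2}\le6^{L-1}.$$
All other values of $g$ are $0$ or $1$. ∎

**Proof of Lemma 4.** *Ideal sampling.* Each path from the root to a leaf is distributed as an episode. Hence every term $r_e+U(\text{child})$ lies in $[0,1]$. Given the state of a node, the average $M_a$ for action $a$ in (1) has variance at most $1/(4k)$. Thus
$$\max_a\mathbb EM_a\le\mathbb E\max_aM_a\le\max_a\mathbb EM_a+\sqrt{A/(4k)}.$$
Backward induction with the Bellman equation gives
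$$0\le\mathbb E_{\rm ideal}U(\text{root})-V^*\le H\sqrt{A/(4k)}\le\epsilon/2.$$

*Mean.* When a run reaches edge $e$, batch $e$ is independent of everything the run has used. Given any positive value of $X_e(s_e)$, the copied reward and next state have their true law. Write $\bar g_e(s)=\mathbb E\,g_{e,s}(X_e(s))\in[0,1]$. Integrating one edge at a time, and using $g_{e,s}(0)=0$, gives
$$\mathbb EY_1=\mathbb E_{\rm ideal}\Big[U(\text{root})\prod_e\bar g_e(s_e)\Big].$$
This differs from $\mathbb E_{\rm ideal}U(\text{root})$ by at most
$$\sum_e\sum_{s:\nu_e(s)>0}\nu_e(s)\big(1-\bar g_e(s)\big)\le\frac{KS}{Gn}.$$

*Variance.* Compare two runs that share their batches with two runs that use independent copies of the batches. Advance each pair one edge at a time, recording the weights, rewards and next states.

Given the past, the step at edge $e$ has the same law in both experiments unless both runs are still active and are at the same state $s$. This is because, in a Poisson batch, the episodes passing through different states of a layer form independent samples.

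Suppose both runs are at $s$, and let $\lambda=n\nu_e(s)\ge2L$. Consider the reference law in which both runs receive weight $g_{e,s}(L)$ and independent true transitions. A count falls below $\lambda/2$ with probability at most $4/\lambda$, by Chebyshev's inequality. Otherwise it is at least $L$, and two uniform picks coincide with probability at most $2/\lambda$. So the shared step is within $6/\lambda$ of the reference law, and the independent step is within $8/\lambda$. The two steps are therefore within $14L/\lambda$ of each other. This last bound holds trivially when $\lambda<2L$.

A run is an ideal sampling process that may be stopped early, so it is active at $e$ in state $s$ with probability at most $\nu_e(s)$. Couple the two experiments step by step, and bound the probability of each first disagreement using the independent experiment. Their TV distance is at most
$$\sum_e\sum_{s:\nu_e(s)>0}\nu_e(s)^2\,\frac{14L}{n\nu_e(s)}\le\frac{14KL}n.$$
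Since $|Y_i|\le W^K$, we get $\mathrm{Cov}(Y_1,Y_2)\le28KLW^{2K}/n$. The diagonal terms contribute at most $W^{2K}/n$ to $\mathrm{Var}\,\hat V$. ∎

**Proof of Theorem 5.** Let $W=S^{1/(4K)}$. With known transitions, use Lemma 3(a), so that $L=1$ and $G=W$. Otherwise use Lemma 3(b) with the largest odd $L$ satisfying $6^{L-1}\le W$. Then $L\ge\frac12\log_6W$, so $G=L/4\ge\ln S/(60K)$. In both cases $L,G\le W$, and hence $LGW^{2K}\le S$.

Take $n=\lceil10^5KS/(G\epsilon^2)\rceil$. Lemma 4 bounds the bias by $5\epsilon/8$ and the variance by $29\epsilon^2/10^5$. By Chebyshev's inequality, $|\hat V-V^*|\le3\epsilon/4$ with probability at least $0.98$.

If the batches would require more than $2Kn$ episodes, return $0$ instead. This happens with probability at most $1/(Kn)\le10^{-5}$. Since $\epsilon^{-2}\le K$, the cost is $O(K^3S/G)$. The median of $O(\ln(2/\delta))$ independent repetitions is within $3\epsilon/4$ of $V^*$ with probability at least $1-\delta/2$.

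To evaluate the source policies we use importance sampling, as in Kearns et al. (1999). Play uniformly random actions. The quantity
$$A^H\cdot\mathbf 1\{\text{all actions agree with }\rho_i\}\cdot(\text{return})$$
lies in $[0,A^H]$ and has mean $V^{\rho_i}$. By Hoeffding's inequality, $O(A^{2H}\epsilon^{-2}\ln(2N/\delta))$ episodes estimate all $N$ values to within $\epsilon/4$, with probability at least $1-\delta/2$. Finally, $A^{2H}\epsilon^{-2}\le K$. ∎

**Proof of Lemma 6.** Let $1=x_0<\dots<x_L=b$ be the points at which
$$Q(x)=T_L\Big(\frac{b+1-2x}{b-1}\Big)$$
takes the values $Q(x_j)=(-1)^j$. Let $\ell_j=\prod_{i\ne j}x_i/(x_i-x_j)$ be the Lagrange weights for evaluation at $0$. Then
$$\sum_j\ell_j=1,\qquad\sum_j\ell_jx_j^i=0\quad(1\le i\le L).\tag2$$
The sign of $\ell_j$ is $(-1)^j$, and $\ell_0\ge1$. Hence
$$\sum_j|\ell_j|=Q(0)=T_L\Big(1+\frac1{800L^2}\Big)\le\cosh\frac1{20}<1.002.$$
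It follows that $\sum_{j\text{ odd}}|\ell_j|<0.001$.

*The priors.* Put $Z=\sum_j|\ell_j|/x_j\ge1$. Each context independently receives type $j$ with probability $|\ell_j|/(Zx_j)$, and then has weight $x_j$. Contexts are visited in proportion to their weights. Under the high prior, even types are steady and odd types are noisy. Under the low prior these roles are reversed. The fixed winning bits are independent and uniform.

The total weight is at least $m$. The expected total weight of odd types is $m\sum_{j\text{ odd}}|\ell_j|/Z<0.001m$. So the expected probability of visiting an odd type is below $0.001$, which proves both claims about the value.

*The draws.* Given the box, take a Poisson number of draws, with mean $\tau$ times the total weight. The contexts then produce independent strings of winning bits, and a context of type $j$ produces a string of length $\mathrm{Poi}(\tau x_j)$. The full sample is a uniformly random interleaving of these strings.

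Steady and noisy contexts give the same law to strings of length at most $1$. The TV distance between the two priors for one context is therefore at most
$$\frac1Z\sum_{i\ge2}\Big|\sum_j\frac{\ell_j}{x_j}\,e^{-\tau x_j}\frac{(\tau x_j)^i}{i!}\Big|.$$
Expand $e^{-\tau x_j}=\sum_r(-\tau x_j)^r/r!$. By (2), the terms with $2\le i+r\le L+1$ vanish. For larger $h=i+r$, use $|\sum_j\ell_jx_j^{h-1}|\le Zb^h$. Since $2\tau b=L/10$, the distance is at most
$$\sum_{h>L}\frac{(2\tau b)^h}{h!}\le\sum_{h>L}\Big(\frac e{10}\Big)^h\le e^{-L}.$$
For all $m$ contexts it is at most $me^{-L}$. Under either prior, the sample has fewer than $\tau m/2$ draws with probability at most $e^{-\tau m/8}$. Keeping its first $t$ draws proves the lemma. ∎

**Proof of Lemma 7.** (a) From each entry, the agent chooses one of $m$ slots by binary actions. Behind entry $\sigma$, one uniformly random slot pays $1$. Every other slot pays $0$. The defect is zero.

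For an adaptive learner, this is equivalent to drawing $J$ uniformly from $\{1,\dots,m\}$ and making the $J$th distinct slot tried behind entry $\sigma$ the winner. Let the tape be $(J,\sigma)$ if $J\le t$, and blank otherwise. Then $p(t)=\min\{1,t/m\}$, so $\mathbb E\,p(X)\le\mu/m$.

(b) Put a high box behind entry $\sigma$ and an independent low box behind the other entry. Lemma 6 bounds the mean defect by $1/1000$. The tape consists of $t$ draws from each box. Thus we may take $p(t)\le2me^{-L}+4e^{-\tau m/8}$ for $t\le\tau m/2$, and $p(t)=1$ otherwise.

At $\mu=\tau m/12$, the Chernoff bound gives
$$\Pr[X>\tau m/2]\le(e/6)^{\tau m/2}\le e^{-\tau m/8}.$$
Since $m\ge160b$ implies $\tau m/8\ge L$, we obtain $\mathbb E\,p(X)\le(2m+5)e^{-L}\le7me^{-L}$. ∎

**Proof of Lemma 8.** Choose a uniform binary $16\kappa\times w$ matrix $\Gamma$ and independent uniform vectors $z_\sigma\in\{0,1\}^w$. Set $C(\sigma,i)=z_\sigma+i\Gamma$ over $\mathbb F_2$.

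The scheme is $\kappa$-private if every $\kappa$ columns of $\Gamma$ are linearly independent. A union bound over nonempty sets of at most $\kappa$ columns shows that this fails with probability at most $(3200e)^\kappa2^{-16\kappa}<1/2$.

For $\sigma\ne\sigma'$ and a fixed difference of indices, the difference of the two words is uniform. By Hoeffding's inequality, its weight is below $0.45w$ with probability at most $e^{-w/200}=e^{-16\kappa}$. The distance condition therefore fails with probability at most $q^22^{16\kappa}e^{-16\kappa}<1/2$. So some choice has both properties. ∎

**Proof of Lemma 9.** *Size.* The horizon is at most $1+d\kappa+16\kappa+17\kappa$, and $q\le40d$.

A tree has $\Lambda_0=w(q-1)^d$ leaves. Its gadgets use at most $4m\Lambda_0$ states. Its other nodes use at most $(q^2+q^{17})(q-1)^d\le2m\Lambda_0/w$ states. Including $s^\circ$ and the chain with no reward, $R\ge1$ trees need at most $5mR\Lambda_0$ states.

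Take $R=\lfloor S/(5m\Lambda_0)\rfloor$. Since $\Lambda_0=S^{o(1)}$ and $m\le\sqrt S$, we have $R\ge1$ for large $S$. The total number of leaves is then $\Lambda\ge S/(10m)$.

*Values.* Whatever the agent does in the game, it reaches a uniformly random leaf. By Markov's inequality, the average defect over leaves is at most $0.02$ with probability at least $0.95$. Assume this event.

If the roots have label $1$, the policy that spells out the true index at each node arrives with a true claim. Hence $V_{\rm game}\ge0.98$.

If the roots have label $0$, the initial claim is false. Under any policy, a false claim becomes true at a line level with probability at most $1/(q-1)$. At the binary level it remains false with probability at least $0.45$. The final claim is thus false with probability at least $0.45\,(1-d/(q-1))>0.4$. The value at a leaf is at most $1-\frac12\mathbf 1\{\text{claim false}\}$ plus its defect. Hence $V_{\rm game}\le0.82$.

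*Exposure.* Draw in advance an infinite sequence of independent uniform leaves. The $i$th leaf determines the route of episode $i$, should that episode enter the game. Independently draw $n'\sim\mathrm{Poi}(\mu\Lambda)$, and let $X_u$ count the occurrences of leaf $u$ among the first $n'$ routes. The $X_u$ are independent with law $\mathrm{Poi}(\mu)$.

We may assume $n\ge1$. Since $\mu\Lambda\ge100n$, Chebyshev's inequality gives $\Pr[n'<n]\le0.011$. When $n'\ge n$, tapes for $X_u$ visits to each leaf $u$ suffice to simulate the whole interaction.

Two laws within $p$ in TV can be written as $(1-p)D+pD_0$ and $(1-p)D+pD_1$ for a common law $D$. Accordingly, declare leaf $u$ *exposed* with probability $p(X_u)$, independently of all labels. The tape of an unexposed leaf is drawn from the common law, and only the tapes of exposed leaves depend on their labels. Leaves are exposed independently, each with probability $p_0=\mathbb E\,p(X)$.

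Call a node at the binary level exposed if more than $\kappa$ of its children are exposed. Call a node at a line level exposed if at least two are.

*Privacy.* Fix the pattern of exposures. We claim that if a node is unexposed, the joint law of the labels of the exposed leaves below it does not depend on its label. This is vacuous for a leaf. At an internal node, the subtrees are independent given the children's labels. By induction, the contribution of each unexposed child has a law that does not depend on that child's label. By privacy of the scheme, the joint law of the exposed children's labels does not depend on the parent's label. This proves the claim.

Now condition on the routes, on $n'$ and on the pattern of exposures. These have the same joint law under both priors. If $n'\ge n$ and no root is exposed, the claim shows that the observations also have the same conditional law under both priors.

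*Probability of exposure.* Let $p_j$ be the probability that a node at height $j$ is exposed. Since $q^2=4^\kappa$ and $35000p_0\le1$,
$$q^2p_1\le4^\kappa\binom w{\kappa+1}p_0^{\kappa+1}\le(4\cdot3200e\,p_0)^{\kappa+1}\le35000p_0\le S^{-2^{-d}}.$$
At a line level, $p_{j+1}\le q^2p_j^2$, that is, $q^2p_{j+1}\le(q^2p_j)^2$. After $d$ such levels, a root is exposed with probability at most $1/(q^2S)$. There are at most $S$ roots, and $q\ge32$. The TV distance between the observations is therefore at most $0.011+1/1024<0.02$. ∎

**Proof of Theorem 10.** We construct $n$-hard pairs for all $n$ below the stated bounds. Put $d_S=\lceil\log_2\ln S\rceil$.

*Case $d=0$.* Let the game be a single low or high box, entered directly from $s^\circ$, with $m=S-2$ and $L=\lceil2\ln S\rceil$. The horizon is $2$. By Lemma 6 and Markov's inequality, for large $S$ this pair is $n$-hard for all $n\le\tau m/2=\Omega(S/\ln S)$. The bound on $n_P$ says only that one episode is needed. For that, take a game with one state that pays $0$ or $1$.

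*Case $1\le d\le d_S$, known transitions.* Use Lemma 7(a) with $m=q^{17}$ and $\mu=mS^{-2^{-d}}/35000$. Lemma 9 gives hard pairs for $n$ up to a constant times $S^{1-2^{-d}}$. All their instances have the same transitions.

*Case $1\le d\le d_S$, unknown transitions.* Use Lemma 7(b) with
$$L=\big\lceil C(\ln q+2^{-d}\ln S)\big\rceil,\qquad m=q^{17}+160b.$$
For a large absolute constant $C$, we have $7me^{-L}\le S^{-2^{-d}}/35000$. Also $m\le\sqrt S$ for large $S$. Lemma 9 gives hard pairs for all $n\le\tau S/12000=\Omega(S/L)$. Since $2^d\le2\ln S$ and $q\le40d$,
$$L=O(2^{-d}\ln q\,\ln S)=O(2^{-d/2}\ln S),$$
which is the required bound.

*Case $d>d_S$.* Use the construction with known transitions at depth $d_S$. Since $S^{1-2^{-d_S}}\ge S/e$, both bounds follow. ∎

**Proof of Theorem 12.** (a) With probability at least $1-\delta$, all estimates are accurate to within $\epsilon/4$. On this event, any accepted policy has gap at most $\epsilon$, and any policy with gap at most $\epsilon/2$ passes the test. The learner $\mathcal B$ adds failure probability at most $\delta$.

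(b) Suppose $n$ is below the bound, and take the $n$-hard pair constructed above. Consider the event that the algorithm stops within $n$ episodes and returns a policy taking action $0$ at $s^\circ$.

If $V_{\rm game}\le0.82$, the source policy is optimal and every $\epsilon$-optimal policy takes action $0$. So the event has probability at least $0.95\cdot0.8$ under the first prior. If $V_{\rm game}\ge0.98$, no $\epsilon$-optimal policy takes action $0$. So the event has probability at most $0.15$ under the second prior. This contradicts the TV bound of $0.02$. ∎
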